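# The Efficiency Bound for Integrating Secondary Outcomes with Unknown Null Effects: A Staircase Law under Pervasive Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Secondary outcomes on which an exposure has no effect can sharpen the analysis of a primary outcome. Methods that select these outcomes from the data have pointwise guarantees, which fail when effects are comparable to their standard errors. We determine the gain that can be guaranteed for a scalar primary parameter when at least a known proportion $\pi$ of the secondary effects are null, their identities are unknown, and the other effects are arbitrary.

Suppose that the number of outcomes diverges, their correlations follow an approximate factor model with pervasive loadings, and $1/\pi$ is not an integer. In the normal model, the minimax mean squared error relative to the primary-only analysis converges to
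$$1-R^2+R^2r_L,\qquad L=\lfloor 1/\pi\rfloor .$$
Here $R^2\in(0,1)$ is the share of the primary variance due to the factors, and $r_L<1$ is the largest minimax risk for a normal mean confined to $L$ points. Even a small minority of nulls therefore gives a strict gain and shorter uniformly valid confidence intervals.

The bound is attained with unknown correlations and non-normal data, under finite-dimensional central limit and uniform integrability conditions, however fast the number of outcomes grows. Attainment follows from a theorem for arbitrary correlations: one randomized estimator is locally asymptotically minimax everywhere, up to an arbitrarily small error and enlargement of the null class.

## 1 Introduction

A biomedical study is usually designed around one primary outcome, but it records many secondary outcomes on the same participants. If the exposure has no effect on one of them, its estimated effect is pure sampling error. That error is correlated with the error of the primary estimate and can be used to cancel part of it. Chen et al. (2022, 2023) developed re-weighted estimating equations that exploit known restrictions on secondary models; see also Wolf et al. (2024). The PEPSI framework of Deng et al. (2025) learns the null effects by penalization. In a study of smoking and liver health with 25 biomarkers, it gave estimated relative efficiencies above 4.

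Three issues remain. First, the PEPSI variance is derived with the effects held fixed. Such formulas do not hold uniformly (Leeb and Pötscher, 2008), because a small effect is set to zero and enters the primary estimate as bias. Second, PEPSI is shown to be optimal only within a class of estimating equations. Third, Deng et al. leave open inference with thousands of secondary outcomes. Later proposals impose a structural model on the effects (Wolf et al., 2026) or also give pointwise guarantees (Wang et al., 2026). Behind these issues lies one question: *how much precision can secondary outcomes guarantee when we do not know which of them are null?*

Several literatures treat related questions. Armstrong and Kolesár (2021), Armstrong et al. (2023) and Lin et al. (2026) study borrowing in terms of the size of the biases, which we leave unrestricted. Methods for invalid instruments and latent confounders use a valid majority or sparsity (Kang et al., 2016; Wang et al., 2017). Kotekal and Gao (2023, 2024) obtain sharp rates for removing a common Gaussian shift when most effects are null. Without that majority the shift is not identifiable. The closest idea to ours is the list decoding of Charikar et al. (2017), in which a valid minority yields a short list of candidates and trusted data choose among them. A recent preprint (arXiv:2612.13856) studies confidence balls when the identity of an unbiased auxiliary study is hidden. To our knowledge, none of these works gives an exact efficiency bound as a function of the null proportion.

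In this paper we derive such a bound and attain it by a procedure named SODA, **S**econdary **O**utcome **D**econvolution and **A**ggregation. There are three results.

1. In the normal model with any number of outcomes, we characterize when the minimax risk is below that of the primary-only analysis. Unless a majority of the effects are assumed null, no estimator can guarantee a relative efficiency above $1/r_2\approx2.09$ (Theorem 1).
2. Under finite-dimensional regularity conditions, SODA attains the local minimax risk up to arbitrarily small tolerances. The correlations are unknown and arbitrary, and the number of outcomes is unrestricted (Theorem 2).
3. Under pervasive factors, and for non-integer $1/\pi$, we evaluate the bound. It is a staircase in $\pi$ with jumps at $1/2,1/3,\dots$. We also find the shortest uniformly valid fixed-length confidence intervals (Theorem 3 and Corollary 1).

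## 2 Preliminaries

### 2.1 Null Effects and Their Imitations

Suppose that the secondary $z$-scores are $Z_j=h_j+\lambda F+\text{noise}$, where $h_j$ is a standardized effect and the factor $F\sim N(0,1)$ also enters the primary estimate. The null outcomes form a cluster centered at $\lambda F$. With many outcomes, deconvolution locates this cluster precisely.

However, a group of outcomes with common effect $h_j=\lambda t$ forms an identical cluster centered at $\lambda(F+t)$. Any cluster that could be the null one contains a proportion $\pi$ of the outcomes, so there are at most $L=\lfloor1/\pi\rfloor$ of them. The data thus give $L$ candidates for $F$. Using them is equivalent to estimating a normal mean known to lie in a set of $L$ points.

Let $N,N_0,N_1,\dots$ denote independent standard normal variables, and define
$$r(A)=\inf_g\max_{t\in A}E\{g(t+N)-t\}^2,\qquad r_L=\sup_{A\subset\mathbb R,\ |A|\le L}r(A).$$
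Then $r_1=0$, and the symmetric two-point prior gives
$$r_2=\max_{a>0}a^2E\{1-\tanh(a^2+aN)\},$$
which is numerically about $0.48$. The sequence $r_L$ is strictly increasing and below one (Section S7). By Brown's identity, the Fisher information inequality of Barletta and Dytso (2026) gives $1-r_L\ge c(\log L)/L^2$ for a universal $c>0$. Our proofs do not use this last bound.

### 2.2 Notations and Basic Set-up

Data on $n$ subjects have distribution $P\in\mathcal P_n$. The primary parameter is a scalar $\beta=\theta_0$. The secondary models supply coefficients $\theta_1,\dots,\theta_M$, where $M=M_n$. Separate analyses give estimates $\hat\theta_j$ with asymptotic standard errors $s_j>0$ and asymptotic correlation matrix
$$\Omega=\begin{pmatrix}1&\rho^T\\ \rho&\Sigma\end{pmatrix}.$$
Write $\hat\beta=\hat\theta_0$, $e_j=(\hat\theta_j-\theta_j)/s_j$, $b=\beta/s_0$ and $h=(\theta_j/s_j)_{j\ge1}$.

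The loss $\ell$ is either $x^2$ or a *bounded loss*: a bounded, nonnegative, even Lipschitz function that is nondecreasing on $[0,\infty)$. The risk of an estimator $\tilde\beta$ is $E_P\ell\{(\tilde\beta-\beta)/s_0\}$. Randomized rules are allowed throughout.

**Condition 1.** For each fixed $m$, the following hold uniformly over $P\in\mathcal P_n$ and over index lists $J=(j_1,\dots,j_m)$.

- The bounded-Lipschitz distance between the law of $(e_0,e_{j_1},\dots,e_{j_m})$ and $N(0,\Omega_J)$ tends to zero, where $\Omega_J$ is the corresponding submatrix.
- For these $m+1$ indices, available estimates satisfy $\hat s_j/s_j\to1$ and $\hat\Omega_{jk}-\Omega_{jk}\to0$ in probability.
- If the loss is $x^2$, then $e_0^2$ and $(\hat s_0/s_0)^2$ are asymptotically uniformly integrable.

The condition involves only finitely many outcomes at a time, so it does not restrict $M_n$.

Fix $\pi\in(0,1)$. For vectors of any length $M$ and for $\delta\ge0$, let
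$$H_\delta=\big\{h:\ \#\{j:|h_j|\le\delta\}\ge(\pi-\delta)M\big\}.$$
The assumption of interest is $h\in H_0$: at least a proportion $\pi$ of the effects are exactly zero. Some assumption is needed, since with $h$ unrestricted the primary-only estimator is minimax and admissible in the normal limit (Hájek, 1972).

The *Gaussian experiment* observes $(T,Z)\sim N\{(b,h),\Omega\}$ with $\Omega$ known. Its minimax risk is
$$V_\delta(\Omega)=\inf_{\hat b}\ \sup_{b\in\mathbb R,\,h\in H_\delta}E\ell(\hat b-b).$$
The *local* minimax risk $V_{\delta,\tau}(\Omega,h)$ restricts the supremum to mean vectors $(0,h)+\Omega x$ with $x^T\Omega x\le\tau^2$ whose secondary part lies in $H_\delta$.

In a normal linear model with common covariates and known residual covariance, the standardized least squares coefficients have exactly this distribution. They are sufficient in a submodel over which $(b,h)$ ranges freely. Our lower bounds therefore apply to all estimators based on the full data, in any class containing these normal models.

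## 3 The SODA Framework

### 3.1 A Finite Number of Secondary Outcomes

We first ask whether a uniform gain is possible. Let $q=\lceil\pi M\rceil$, and let $R_M^2=\rho^T\Sigma^+\rho$ be the squared multiple correlation. Let $M\bar\rho$ be the sum of the $q$ smallest values of $|\rho_j|$. With $\phi$ the standard normal density, put $\kappa=2\phi(0)\bar\rho$ and
$$\hat b_{\rm sign}=T-\frac{\kappa}{M}\sum_{j=1}^M\operatorname{sign}(\rho_j)\operatorname{sign}(Z_j).$$

**Theorem 1.** *Consider the Gaussian experiment with squared loss.*

*(a) For every $M$ and $\Omega$,*
$$1-R_M^2+R_M^2\,r_{\lfloor M/q\rfloor}\ \le\ V_0(\Omega)\ \le\ 1-\kappa^2,$$
*and $V_0(\Omega)<1$ if and only if $\kappa>0$. The risk of $\hat b_{\rm sign}$ is at most $1-\kappa^2$ on $H_0$, and at most $1+\kappa^2$ everywhere.*

*(b) Let $\Omega_n$ be any sequence with $M_n\to\infty$. If $\liminf\kappa_n>0$, then $\limsup V_\delta(\Omega_n)<1$ for some $\delta>0$. If $\kappa_n\to0$, then $V_\delta(\Omega_n)\to1$ for every $\delta>0$.*

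There are two implications. If every $\rho_j$ is nonzero, a single null outcome of unknown identity already permits a uniform improvement. On the other hand, $q\le M/2$ forces $V_0(\Omega)\ge r_2$, however strong the correlations. A fourfold gain may hold at a particular parameter value, but it cannot hold uniformly over such a class.

### 3.2 Arbitrarily Correlated Secondary Outcomes

We now describe an estimator that attains the local minimax risk. Its tuning constants are specified in Sections S3 and S4.

**Step 1 (stabilization).** Sample $m$ secondary indices uniformly with replacement, and adjoin the index $0$. Add independent uniform noise on $[-\gamma,\gamma]$ to their log standard errors and pairwise correlations. Round to multiples of $\gamma$, obtaining $\tilde s_j$ and a symmetric matrix $\tilde\Omega$ with unit diagonal. Add independent $N(0,\sigma^2)$ noise to the scores $\hat\theta_j/\tilde s_j$. Treat the result as a Gaussian observation $(T,Z)$ with covariance $\tilde\Omega+\sigma^2I$. If this matrix is not positive definite, return $\hat\beta$.

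**Step 2 (dimension reduction).** Write the covariance as the Gram matrix of vectors $\psi_0,\dots,\psi_m$. Let $S$ be spanned by $\psi_0$ and the leading $k-1$ eigenvectors of $m^{-1}\sum_{j\ge1}\psi_j\psi_j^T$. Let $d_j$ be the distance from $\psi_j$ to $S$.

**Step 3 (deconvolution).** Draw a centered normal vector $U$ on $S$ with large variance. For $f$ in a finite grid in $S$, compute
$$\hat C(f)=\frac1m\sum_{j=1}^m w_j\big(Z_j+\langle\psi_j,f-U\rangle\big).$$
Here $Ew_j(x+d_jN)$ approximates the indicator that $x$ is near zero. Let $\hat A$ be the union of small balls around the grid points at which $\hat C(f)$ reaches a threshold just below $\pi$.

**Step 4 (aggregation).** Let $g$ be a nearly minimax rule for estimating $\langle\psi_0,v\rangle$ from one $N(v,I_S)$ observation when $v\in\hat A$. Set
$$\hat b=T-\langle\psi_0,U\rangle+g(U),\qquad \hat\beta_{\rm SODA}=\tilde s_0\hat b,$$
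with $\hat b=T$ if $\hat A$ is empty. For squared loss, use a truncated square in this step and clip the result to $\hat\beta\pm B\hat s_0$ for a large constant $B$.

The rationale is as follows. Step 3 estimates, for each candidate value of the shared noise, how many effects would be null if that candidate were correct. It uses the Fourier approach to null proportions of Jin and Cai (2007) and never classifies an individual outcome. The vector $U$ makes $\hat A$ almost independent of the noise to be estimated, as in randomized selective inference (Tian and Taylor, 2018; Leiner et al., 2025). Step 4 can therefore treat $\hat A$ as fixed.

**Theorem 2.** *Assume Condition 1, and fix $0\le\delta<\delta'$ and $\varepsilon>0$. There are a finite $\tau$ and tuning constants, depending only on $(\pi,\delta,\delta',\varepsilon,\ell)$, such that*
$$\limsup_{n\to\infty}\ \sup_{P\in\mathcal P_n:\,h(P)\in H_\delta}\Big[E_P\,\ell\Big(\frac{\hat\beta_{\rm SODA}-\beta}{s_0}\Big)-V_{\delta',\tau}\{\Omega(P),h(P)\}\Big]\le\varepsilon .$$

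The benchmark is an analyst who knows $\Omega$, has normal data, and is told a bounded Mahalanobis neighborhood containing the truth. Neither $\tau$ nor the tuning depends on $M$ or $\Omega$.

To see that the theorem is sharp, take any sequence $(\Omega_n,h_n)$ with $h_n\in H_0$, and put
$$V^*_\delta=\lim_{\tau\to\infty}\limsup_{n\to\infty} V_{\delta,\tau}(\Omega_n,h_n).$$
Judge an estimator by its maximum risk on the same neighborhoods, with the same limits. In normal models no estimator scores below $V_\delta^*$. By the triangle inequality for the neighborhoods, SODA scores at most $V^*_{\delta'}+\varepsilon$. Since $V^*_\delta$ is monotone in $\delta$, it is the exact local asymptotic minimax bound for all but countably many $\delta$. The value $\delta=0$ may be an exception, so exact zeros need the separate lower bound given next.

### 3.3 Secondary Outcomes with Pervasive Factors

**Condition 2.** $M_n\to\infty$ and $\Omega_n=\Lambda_n\Lambda_n^T+\Gamma_n$, where $\Gamma_n\succeq0$ and $\Lambda_n$ has a fixed number of columns and rows $\lambda_0^T,\dots,\lambda_M^T$. Moreover:

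(i) $\|\lambda_0\|\to R\in(0,1)$;

(ii) the eigenvalues of the secondary block of $\Gamma_n$ lie between a constant $c>0$ and $o(M/\log M)$;

(iii) $\displaystyle\lim_{a\downarrow0}\limsup_{n\to\infty}\sup_{\|f\|=1}M^{-1}\#\{j\ge1:|\lambda_j^Tf|\le a\}=0$.

Part (iii) says that each combination of factors reaches almost all outcomes. It holds for constant positive correlation. It also holds almost surely for i.i.d. loadings whose law gives no mass to hyperplanes through the origin. The idiosyncratic errors may be correlated with each other and with the primary error.

Define
$$\mathcal B_\ell(R,L)=\sup_{|A|\le L}\inf_g\max_{t\in A}E\,\ell\Big[\sqrt{1-R^2}\,N_0+R\{g(t+N_1)-t\}\Big].$$
For squared loss, $\mathcal B_\ell(R,L)=1-R^2+R^2r_L$.

**Theorem 3.** *Assume Condition 2. Suppose that $1/\pi$ is not an integer, and let $L=\lfloor1/\pi\rfloor$.*

*(a) $V_0(\Omega_n)\to\mathcal B_\ell(R,L)$.*

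*(b) Under Condition 1, SODA can be tuned without reference to $\Omega_n$ so that*
$$\limsup_{n\to\infty}\ \sup_{P\in\mathcal P_n:\,\Omega(P)=\Omega_n,\ h(P)\in H_0}E_P\,\ell\Big(\frac{\hat\beta_{\rm SODA}-\beta}{s_0}\Big)\le\mathcal B_\ell(R,L).$$

*(c) If the supremum is restricted to distributions whose nonzero effects satisfy $|h_j|\ge\log n$, the same estimator has limiting risk at most $E\ell(\sqrt{1-R^2}\,N)$.*

Under squared loss, the bound is constant on each interval $1/(L+1)<\pi<1/L$ and jumps between consecutive intervals. Assuming 49% nulls is asymptotically worth no more than assuming 34%. The first step, $L=1$, agrees with the consistency result of Kotekal and Gao (2024). On the later steps the factors cannot be recovered uniformly, yet a fixed share $1-r_L$ of their variance can be removed.

Part (c) covers nonzero effects that stay bounded away from zero, with root-$n$ standard errors, as in the asymptotics for PEPSI. If $R_M^2\to R^2$, the limit in (c) is the risk of an oracle that knows every secondary effect. One estimator is then both oracle efficient at such parameters and minimax over $H_0$.

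For $\alpha\in(0,1)$, let $z$ be the $1-\alpha/2$ normal quantile. Let $c_\alpha$ be the infimum of those $c>0$ for which $\mathcal B_\ell(R,L)\le\alpha$ when $\ell(x)=1\{|x|>c\}$.

**Corollary 1.** *In the setting of Theorem 3(b), for every $c>c_\alpha$ there is a SODA interval $\hat\beta_{\rm SODA}\pm c\hat s_0$ with uniform asymptotic coverage at least $1-\alpha$. For $c<c_\alpha$, no interval of length $2c$ has this coverage in the Gaussian experiment. Moreover $c_\alpha<z$ for every $L$, and $c_\alpha=z\sqrt{1-R^2}$ for $L=1$.*

## 4 Illustration

Table 1 evaluates the limit in Theorem 3 using the numerical value of $r_2$. It does not report simulations.

**Table 1.** Largest guaranteed asymptotic relative efficiency.

| $R^2$ | $1/2<\pi<1$ | $1/3<\pi<1/2$ |
|---|---|---|
| 0.50 | 2.00 | 1.35 |
| 0.75 | 4.00 | 1.64 |
| 0.90 | 10.00 | 1.88 |

Consider also the correlation pattern in Case 2 of Deng et al. (2025), extended to $M\to\infty$. All residual correlations are $0.5$, except that two secondary outcomes have correlation $0.8$ with the primary outcome. For the effects of one exposure, Condition 2 holds with $R^2=0.5$, whereas $R_M^2\to0.86$. An oracle knowing all secondary effects has relative efficiency about $7.1$, but the guaranteed efficiency is given by the first row of Table 1. The two strongest outcomes add nothing to the guarantee, because they may be non-null.

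## 5 Discussion

We have found the uniform value of secondary outcomes with unknown null effects. Under pervasive factors it depends only on the variance that the factors explain and on the number of groups that can imitate the null group. For study design, this favors many broadly correlated outcomes, of which more than half can credibly be assumed null.

The results have limitations. The lower bound $\pi$ must come from subject knowledge. SODA is constructed to prove attainability, and the tuning constants from the proof are too large for direct use. Convergence in $M$ may also be slow: the optimal squared error for a common shift with a fixed proportion of non-nulls is of order $1/\log M$ (Kotekal and Gao, 2024). For a few dozen outcomes, Theorem 1(a) is the applicable result. We do not settle integer values of $1/\pi$, joint losses for several primary parameters, or intervals of variable length.

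## Supplementary Materials

### S1 Notation and reductions

Choose vectors $\psi_0,\dots,\psi_M$ in a Euclidean space with Gram matrix $\Omega$, and let $G$ be standard normal on that space. Put $\Psi u=(\langle\psi_j,u\rangle)_{j\ge1}$. Then $T=b+\langle\psi_0,G\rangle$ and $Z=h+\Psi G$. Define
$$\mathcal R(A)=\inf_g\sup_{u\in A}E\ell\{g(u+G)-\langle\psi_0,u\rangle\},$$
$$A_{\delta,\tau}(h)=\{u:\|u\|\le\tau,\ h+\Psi u\in H_\delta\}.$$
The functional $\mathcal R$ is monotone and translation invariant. If $A$ lies in a subspace, the projection of $u+G$ on that subspace is sufficient.

For every choice of the vectors,
$$V_{\delta,\tau}(\Omega,h)=\mathcal R\{A_{\delta,\tau}(h)\}.\tag{1}$$
Indeed, the local mean vectors are $(\langle\psi_0,u\rangle,h+\Psi u)$ with $u\in A_{\delta,\tau}(h)$. Observing $(T,Z)$ amounts to observing the projection of $u+G$ on the span of the $\psi_j$, which gives "$\ge$". Projecting $u$ on that span preserves both the mean vector and membership in $A_{\delta,\tau}(h)$. Sufficiency then gives "$\le$".

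We rescale bounded losses so that $\ell\le1$. Such a loss is Lipschitz and has a limit at infinity, so
$$\sup_x|\ell(ax)-\ell(x)|\to0\quad\text{as }a\to1.\tag{2}$$

For squared loss, let $\ell_B(x)=\min(x^2,16B^2)$. Let $\bar\beta$ be an estimator $\tilde\beta$ clipped to $\hat\beta\pm B\hat s_0$. Then
$$E\Big(\frac{\bar\beta-\beta}{s_0}\Big)^2\le E\ell_B\Big(\frac{\tilde\beta-\beta}{s_0}\Big)+34E\big[e_0^21\{|e_0|>B/2\}\big]+o(1).\tag{3}$$
To verify this, suppose first that $\hat s_0/s_0\in[1/2,2]$. If $|e_0|\le B/2$, the clipping interval contains $\beta$ and has length at most $4Bs_0$. Otherwise the standardized squared error is at most $2e_0^2+8B^2\le34e_0^2$. The event $\hat s_0/s_0\notin[1/2,2]$ contributes $o(1)$ by uniform integrability. In the Gaussian experiment this last term is absent.

### S2 A list prior and the proof of Theorem 1

Suppose that $\psi_0=R'\xi_1+\sqrt{1-R'^2}\,\xi_2$, where $R'>0$ and $\xi_1,\xi_2$ are orthonormal. Let $Q$ be a prior on $A=\{t_1,\dots,t_L\}$. Partition the secondary indices into blocks $I_1,\dots,I_L$ of size at least $\lfloor M/L\rfloor$. Draw $t\sim Q$ and $y\sim N(0,\Delta^2)$ independently, and set
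$$b=R't+\sqrt{1-R'^2}\,y,\qquad h_j=(t-t_l)\langle\psi_j,\xi_1\rangle+y\langle\psi_j,\xi_2\rangle\quad(j\in I_l).\tag{4}$$

**Lemma 1.** *Under (4), the Bayes risk is at least*
$$\inf_gE\,\ell\Big[\frac{\Delta}{\sqrt{1+\Delta^2}}\sqrt{1-R'^2}\,N_0+R'\{g(t+N_1)-t\}\Big].$$
*As $R'\to R$ and $\Delta\to\infty$, this has a limit whose supremum over $(A,Q)$ is $\mathcal B_\ell(R,L)$.*

*Proof.* The data are a fixed function of $t\xi_1+y\xi_2+G$, for which $(t+N_1,y+N_2)$ is sufficient. Given this pair, $y$ is independent of $t$ and is normal with variance $\Delta^2/(1+\Delta^2)$. Subtracting its posterior mean gives the bound.

The map $x\mapsto E\ell(aN_0+x)$ is even and nondecreasing in $|x|$. We may therefore restrict $g$ to take values in the convex hull of $A$, and convergence is uniform over such $g$. The minimax theorem for a finite parameter set completes the proof. ∎

The same restriction on $g$ shows that $\mathcal B_{\ell_B}(R,L)$ increases to $1-R^2+R^2r_L$ as $B\to\infty$.

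*Proof of Theorem 1.* Suppose $R_M>0$. Let $R_M\xi_1$ be the projection of $\psi_0$ on the span of $\psi_1,\dots,\psi_M$. Take $\xi_2$ orthogonal to that span, enlarging the space if $R_M=1$, and take $L=\lfloor M/q\rfloor$. When $t=t_l$, the vector $h$ in (4) vanishes on $I_l$, so $h\in H_0$. Lemma 1 gives the lower bound.

If $\kappa=0$, which includes the case $R_M=0$, then $t\rho\in H_0$ for every real $t$. The submodel $(b,h)=(t,t\rho)$ is an unrestricted normal location problem, so $V_0(\Omega)=1$.

For the upper bound, $E\{(T-b)\operatorname{sign}(Z_j)\}=2\rho_j\phi(h_j)$, and the correction to $T$ is at most $\kappa$ in absolute value. Hence
$$E(\hat b_{\rm sign}-b)^2\le1+\kappa^2-\frac{4\kappa}{M}\sum_j|\rho_j|\phi(h_j).$$
On $H_0$ the sum is at least $M\phi(0)\bar\rho$. This proves (a).

On $H_\delta$ the sum is at least $M\phi(\delta)(\bar\rho-\delta-1/M)$. The risk is then at most $1-\kappa^2+O(\delta+1/M)$, which proves the first claim of (b).

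Now let $\kappa_n\to0$ and fix $\tau$. Among the $q$ smallest correlations, at most $\tau M\bar\rho/\delta=o(M)$ satisfy $\tau|\rho_j|>\delta$. Thus, for large $n$, $t\rho\in H_\delta$ whenever $|t|\le\tau$. The minimax risk for a normal mean in $[-\tau,\tau]$ tends to one as $\tau\to\infty$. ∎

### S3 Dimension-free localization in the Gaussian experiment

**Lemma 2.** *Fix a bounded loss, $0\le\delta<\delta'$ and $\varepsilon\in(0,1)$. There is a finite $\tau$ with the following property. For every $m$ and every covariance matrix $\Omega$ of order $m+1$ with diagonal entries at most 2, Steps 2–4 give*
$$E\ell(\hat b-b)\le V_{\delta',\tau}(\Omega,h)+4\varepsilon\qquad\text{for all }b\in\mathbb R,\ h\in H_\delta .$$

*Proof.* **Deconvolution.** Let $\nu=(\delta'-\delta)/4$. Let $\chi$ be the trapezoid equal to one for $|x|\le\delta+\nu$ and to zero for $|x|\ge\delta+2\nu$. Write $\chi(x)=\int\cos(tx)\hat\chi(t)\,dt$, where $\hat\chi$ is integrable. Choose $\omega$ with $\int_{|t|>\omega}|\hat\chi|\le\nu$, and set
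$$w_j(x)=\int_{-\omega}^{\omega}\cos(tx)\,e^{d_j^2t^2/2}\hat\chi(t)\,dt.$$
Then $|Ew_j(x+d_jN)-\chi(x)|\le\nu$ for all $x$. Since $d_j^2\le2$, the $w_j$ have a common Lipschitz constant $D=D(\delta,\delta')$.

**Choice of dimension.** For $k\ge1$, put
$$\tau_k=\frac{k}{\varepsilon^2},\qquad n_k=\Big(1+\frac{4\tau_k}{\nu}\Big)^k,\qquad a_k=\frac{\nu^2}{2D^2\log(2n_k/\varepsilon)} .$$
Since $a_k$ is of order $1/(k\log k)$, its series diverges. Choose $k_0$ with $\sum_{k\le k_0}a_k>2$, and set $\tau=2\tau_{k_0}+\nu$.

Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues in Step 2, padded with zeros. Their sum is at most 2, so the first $k$ with $\mu_k\le a_k$ satisfies $k\le k_0$. Use this $k$. Then $\dim S\le k$, and
$$m^{-1}\|\Psi x\|^2\le a_k\|x\|^2\qquad\text{for }x\perp S.\tag{5}$$

Take $U\sim N(0,k\varepsilon^{-2}I_S)$. As the grid, take a $\nu/2$-net of the ball of radius $\tau_k$ in $S$, with at most $n_k$ points, all in the ball. Let $\hat A$ be the union of the closed $\nu/2$-balls in $S$ around the grid points with $\hat C(f)\ge\pi-\delta-2\nu$. For each of the finitely many nonempty values of $\hat A$, fix a rule $g$ with maximum risk at most $\mathcal R(\hat A)+\varepsilon$.

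**Decoupling.** Let $F$ be the projection of $G$ on $S$. Put $W=G-F$ and $v=U-F$. Since $\psi_0\in S$,
$$Z_j+\langle\psi_j,f-U\rangle=h_j+\langle\psi_j,f-v\rangle+\langle\psi_j,W\rangle,$$
$$\hat b-b=g(v+F)-\langle\psi_0,v\rangle\qquad\text{when }\hat A\ne\emptyset .$$
In particular, $\hat A$ depends only on $(v,W)$.

Given $F$, the law of $v$ is within total variation $\varepsilon\|F\|/\sqrt k$ of the law of $U$. Also, $W$ is independent of $(F,v)$. At a cost of $\varepsilon$ in risk, we may therefore take $F,v,W$ to be independent, with $v$ distributed as $U$.

**The candidate set.** Given $v$, (5) shows that $\hat C(f)$ is a $D\sqrt{a_k}$-Lipschitz function of $W$. By Gaussian concentration, it differs from its mean by more than $\nu$ with probability at most
$$2\exp\{-\nu^2/(2D^2a_k)\}=\varepsilon/n_k.$$
Markov's inequality gives $P(\|v\|>\tau_k)\le\varepsilon$. Thus there is an event determined by $(v,W)$, of probability at least $1-2\varepsilon$, on which $\|v\|\le\tau_k$ and
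$$\Big|\hat C(f)-\frac1m\sum_j\chi(h_j+\langle\psi_j,f-v\rangle)\Big|\le2\nu\quad\text{for all grid points }f.$$

Work on this event. The grid point $f$ nearest to $v$ has $|\langle\psi_j,f-v\rangle|\le\nu$ for all $j$. Since $h\in H_\delta$, this point is retained, and so $v\in\hat A$.

Conversely, at any retained $f$ the average of $\chi$ is at least $\pi-\delta-4\nu=\pi-\delta'$. At least $(\pi-\delta')m$ indices then satisfy $|h_j+\langle\psi_j,f-v\rangle|\le\delta+2\nu$. Moving $f$ within its ball adds at most $\nu$. Therefore
$$v\in\hat A,\qquad \hat A-v\subset A_{\delta',\tau}(h).$$

Given $(v,W)$ in the event, the risk is at most $\mathcal R(\hat A)+\varepsilon$. By translation invariance, monotonicity and (1), this is at most $V_{\delta',\tau}(\Omega,h)+\varepsilon$. The complementary event and the decoupling together cost at most $3\varepsilon$. ∎

### S4 Proof of Theorem 2

By (3) and $\ell_B(x)\le x^2$, it suffices to treat bounded losses. We prove the bound with a constant multiple of $\varepsilon$. Put $\nu=(\delta'-\delta)/5$ and $\delta_i=\delta+i\nu$. Tune Steps 2–4 by Lemma 2 with $(\delta_2,\delta_3,\varepsilon)$, which fixes $\tau$. We then choose $m$, $\sigma$ and $\gamma$, in that order.

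**Sampling the outcomes.** Let $\chi$ now be the trapezoid equal to one for $|x|\le\delta_4$ and to zero for $|x|\ge\delta_5$. Symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) give
$$E\sup_{\|u\|\le\tau}\Big|\frac1m\sum_{i=1}^m\chi(h_{j_i}+\langle\psi_{j_i},u\rangle)-\frac1M\sum_{j=1}^M\chi(h_j+\langle\psi_j,u\rangle)\Big|\le\frac{2(1+2\tau/\nu)}{\sqrt m}.$$
Here we subtract the value at $u=0$ before applying contraction. We also use $E\|\sum_i\epsilon_i\psi_{j_i}\|\le\sqrt m$ for independent signs $\epsilon_i$.

If the supremum is at most $\nu$, then $\|u\|\le\tau$ and $(h+\Psi u)_J\in H_{\delta_4}$ imply $h+\Psi u\in H_{\delta_5}$. By (1) and the inequalities of Markov and Chebyshev, we can choose $m$, independently of $(M,\Omega,h)$, so that with probability at least $1-\varepsilon$,
$$h_J\in H_{\delta_1},\qquad V_{\delta_4,\tau}(\Omega_J,h_J)\le V_{\delta',\tau}(\Omega,h).\tag{6}$$
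Condition on such a $J$.

**Estimated standard errors and correlations.** Given the data, the perturbed quantities in Step 1 are uniform on a cube of half-width $\gamma$. By Condition 1, moving its center from the estimates to the true values changes the joint law by $o(1)$ in total variation. After this change, the rounded quantities are independent of the data and within $2\gamma$ of the true values. Condition on them as well. They take countably many values, so all choices of rules are measurable.

Put $j_0=0$, and define
$$c_i=s_{j_i}/\tilde s_{j_i}\in[e^{-2\gamma},e^{2\gamma}],\qquad C=\operatorname{diag}(c_0,\dots,c_m),$$
$$h'=(c_ih_{j_i})_{i\ge1},\qquad \Omega'=\tilde\Omega+\sigma^2I .$$
For $\sigma\le1$ and small $\gamma$, the matrix $\Omega'$ is positive definite with diagonal at most 2, and $h'\in H_{\delta_2}$.

**Normal approximation.** The vector formed in Step 1 is $(c_0b,h')+Ce+\sigma G'$, where $e=(e_{j_i})_{i\ge0}$ and $G'$ is an independent standard normal vector. For every Borel set $O$, the map $x\mapsto P(Cx+\sigma G'\in O)$ is bounded by one and is $2/\sigma$-Lipschitz. By Condition 1, the vector is therefore within $o(1)$ in total variation of
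$$N\{(c_0b,h'),\,C\Omega_JC+\sigma^2I\}.$$
For $\gamma$ small in terms of $(m,\sigma,\varepsilon)$, this law is within $\varepsilon$ of $N\{(c_0b,h'),\Omega'\}$.

We have $(\hat\beta_{\rm SODA}-\beta)/s_0=(\hat b-c_0b)/c_0$. For small $\gamma$, Lemma 2 and (2) bound the conditional risk by
$$V_{\delta_3,\tau}(\Omega',h')+6\varepsilon+o(1).\tag{7}$$

**Comparison of local risks.** Represent $\Omega'$ and $\Omega_J$ by the columns $\psi_i'$ and $\psi_i''$ of their symmetric square roots. For small $\gamma$,
$$\|\psi_i'-\psi_i''\|\le\|\Omega'-\Omega_J\|_{\rm op}^{1/2}\le2\sigma .$$
Suppose $\|u\|\le\tau$ and $|h_i'+\langle\psi_i',u\rangle|\le\delta_3$. Then $|h_i'|\le\delta'+2\tau$. Hence $|h_{j_i}+\langle\psi_i'',u\rangle|\le\delta_4$ when $\sigma$ and $\gamma$ are small. The two targets $\langle\psi_0',u\rangle$ and $\langle\psi_0'',u\rangle$ differ by at most $2\sigma\tau$. By (1) and the Lipschitz property of $\ell$, for small $\sigma$,
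$$V_{\delta_3,\tau}(\Omega',h')\le V_{\delta_4,\tau}(\Omega_J,h_J)+\varepsilon .$$
Together with (6) and (7), this proves the theorem. All error terms are uniform in $P$ and $J$. ∎

### S5 Proof of Theorem 3: upper bounds

For each integer $i$, apply Theorem 2 with $(\delta,\delta',\varepsilon)=(0,1/i,1/i)$. Let $i=i_n$ increase slowly enough. We obtain one estimator sequence, and constants $\delta_n\to0$ and $\tau_n^2\le\log\min(n,M_n)$, such that the risk is at most
$$V_{\delta_n,\tau_n}\{\Omega(P),h(P)\}+o(1)$$
uniformly over $P\in\mathcal P_n$ with $h(P)\in H_0$. The choice of $i_n$ uses $M_n$ and the convergence in Condition 1, but not $\Omega_n$.

It remains to bound this local risk. By (3), applied in the Gaussian experiment, we may take $\ell$ bounded.

Use the representation $\psi_j=(\lambda_j,\gamma_j)$, where the vectors $\gamma_j$ have Gram matrix $\Gamma_n$. Let $u=(f,x)\in A_{\delta_n,\tau_n}(h)$. Condition 2(ii) gives
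$$M^{-1}\sum_{j\ge1}\langle\gamma_j,x\rangle^2\le\tau_n^2\,o(1/\log M)=o(1).$$
By Markov's inequality, there is a sequence $\eta_n\to0$, independent of $h$ and $u$, such that the set
$$I(f)=\{j:|h_j+\lambda_j^Tf|\le\eta_n\}$$
has at least $(\pi-\eta_n)M$ elements.

Fix $a>0$. If $\|f-f'\|>a$, every $j\in I(f)\cap I(f')$ satisfies
$$\frac{|\lambda_j^T(f-f')|}{\|f-f'\|}\le\frac{2\eta_n}{a}.$$
By Condition 2(iii), the intersection has $o(M)$ elements, uniformly. If $L+1$ values of $f$ were pairwise more than $a$ apart, Bonferroni's inequality would give $M\ge(L+1)\pi M-o(M)$. This is impossible for large $n$, since $(L+1)\pi>1$. All values of $f$ therefore lie in $L$ balls of radius $a$.

Put $R_n=\|\lambda_0\|$. Every value $t=\lambda_0^Tf/R_n$ is then within $a$ of a set $A$ of at most $L$ real numbers. Choose $g$ whose maximum risk on $A$, in the definition of $\mathcal B_\ell$, is at most $\mathcal B_\ell(R,L)+a$. Given $(X_1,X_2)=u+G$, estimate $\langle\psi_0,u\rangle$ by
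$$R_n\,g(\lambda_0^TX_1/R_n)+\langle\gamma_0,X_2\rangle .$$
The error is distributed as $\sqrt{1-R_n^2}\,N_0+R_n\{g(t+N_1)-t\}$.

Replacing $t$ by the nearest point of $A$ changes the risk by $O(a)$. This uses the Lipschitz property of $\ell$ and the total variation bound $a$ between the two normal laws. Replacing $R_n$ by $R$ changes the risk by $o(1)$, uniformly in $g$, by (2) and the Lipschitz property. Letting $a\downarrow0$ proves (b). Applying (b) to the Gaussian experiments gives the upper bound in (a).

For (c), note that $\log n>\tau_n+\delta_n$ for large $n$. An index with $|h_j+\langle\psi_j,u\rangle|\le\delta_n$ must then have $h_j=0$. Thus $|\lambda_j^Tf|\le\eta_n$ for at least $(\pi-\eta_n)M$ indices, and Condition 2(iii) forces $\|f\|\le a$. The preceding argument applies with $A=\{0\}$ and $g=0$. ∎

### S6 Proof of Theorem 3: lower bound

The prior (4) will produce many small effects. The next lemma turns most of them into exact zeros at a negligible cost in total variation. It uses Fourier matching, as in Cai and Jin (2010) and Kotekal and Gao (2024).

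**Lemma 3.** *Fix $\sigma>0$ and $\nu\in(0,1)$. There are constants $c_1,C_1>0$ and, for all large $M$, probability measures $(Q_x)_{x\in\mathbb R}$ such that*
$$Q_x(\{0\})\ge1-\nu\quad\text{if }|x|\le c_1/\sqrt{\log M},$$
$$\mathrm{TV}\{Q_x*N(0,\sigma^2),\ Q_0*N(x,\sigma^2)\}\le C_1M^{-2}\quad\text{for all }x.$$

*Proof.* Let $K$ be a real Schwartz function whose Fourier transform equals one on $[-1,1]$. Put $\omega=3\sqrt{\log M}/\sigma$ and $K_\omega(y)=\omega K(\omega y)$. Let $p$ be the Cauchy density with scale $1/\omega$. The decay of $K'$ gives a constant $C_K\ge1$ such that
$$|K_\omega(y-x)-K_\omega(y)|\le C_K\,\omega|x|\,p(y-x)\qquad\text{when }\omega|x|\le1.$$

Write $\mathsf d_x$ for the point mass at $x$. For $|x|\le\nu/(C_K\omega)$, define
$$Q_x=(1-\nu)\mathsf d_0+\big[\nu p(y-x)+(1-\nu)\{K_\omega(y-x)-K_\omega(y)\}\big]dy .$$
The bracket is nonnegative and integrates to $\nu$. For other $x$, put $Q_x=Q_0*\mathsf d_x$, so that the distance in the lemma is zero.

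For small $x$,
$$Q_x-Q_0*\mathsf d_x=(1-\nu)(\mathsf d_0-\mathsf d_x)*(\mathsf d_0-K_\omega).$$
The distance is therefore at most $\|f\|_1$, where $f=\phi_\sigma-\phi_\sigma*K_\omega$ and $\phi_\sigma$ is the $N(0,\sigma^2)$ density. The transform $\hat f(t)=e^{-\sigma^2t^2/2}\{1-\hat K(t/\omega)\}$ vanishes on $[-\omega,\omega]$. By Cauchy–Schwarz and Plancherel,
$$\|f\|_1\le C(\|\hat f\|_2+\|\hat f'\|_2)\le C_1e^{-\sigma^2\omega^2/4}\le C_1M^{-2}.\qquad∎$$

*Proof of the lower bound.* By the remark after Lemma 1, we may take $\ell$ bounded. Use (4) with
$$R'=R_n,\qquad \xi_1=(\lambda_0/R_n,0),\qquad \xi_2=(0,\gamma_0/\|\gamma_0\|).$$
Since $1/\pi$ is not an integer, we can choose $\nu>0$ with $(1-\nu)/L>\pi$.

Fix $\zeta>0$ and put $\sigma^2=c\zeta^2/(1+\zeta^2)$, with $c$ from Condition 2(ii). Given $(b,h)$ from (4), draw the actual parameters independently as
$$\tilde b\sim N(b,\zeta^2),\qquad \tilde h_j\sim Q_{h_j}.$$

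**The prior concentrates on $H_0$.** If $t=t_l$, then $h_j=y\langle\psi_j,\xi_2\rangle$ on $I_l$. Condition 2(ii) gives $\sum_{j\ge1}\langle\psi_j,\xi_2\rangle^2=o(M/\log M)$. For fixed $y$, all but $o(M)$ indices in $I_l$ thus have $|h_j|\le c_1/\sqrt{\log M}$. Each of these independently has $\tilde h_j=0$ with probability at least $1-\nu$. The law of large numbers and dominated convergence in $y$ give $P(\tilde h\in H_0)\to1$.

**The modification adds negligible information.** Since $\rho\rho^T\preceq\Sigma$ and $\Sigma\succeq cI$, a Schur complement calculation shows that
$$\begin{pmatrix}1+\zeta^2&\rho^T\\ \rho&\Sigma-\sigma^2I\end{pmatrix}\succeq0 .$$
Given $(t,y)$, the data can therefore be written as $(b,\tilde h+\sigma G')$ plus an independent normal vector with this covariance, where $G'\sim N(0,I_M)$.

Apply Lemma 3 to each coordinate of $\tilde h+\sigma G'$. The law of the data is within $C_1/M$ in total variation of that of
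$$N\{(b,h),\Omega_n\}+(\zeta N,Y_1,\dots,Y_M),$$
where the $Y_j$ are independent draws from $Q_0$. The added vector is independent of the first term, and its law does not depend on $(t,y)$. It cannot lower the Bayes risk for $b$.

Finally, changing the target from $b$ to $\tilde b$ changes any risk by $O(\zeta)$. Since $\ell\le1$ and $P(\tilde h\notin H_0)\to0$, the minimax risk $V_0(\Omega_n)$ is at least the bound of Lemma 1 minus $O(\zeta)+o(1)$. Let $n\to\infty$, then $\zeta\downarrow0$ and $\Delta\to\infty$, and take the supremum over $(A,Q)$. ∎

### S7 Proof of Corollary 1 and strictness of the steps

*Proof of Corollary 1.* For $c'<c''$, there is a bounded loss lying between $1\{|x|>c''\}$ and $1\{|x|>c'\}$. If $c>c_\alpha$, choose $c_\alpha<c'<c''<c$, and apply Theorem 3(b) together with $\hat s_0/s_0\to1$. If $c<c_\alpha$, choose $c<c'<c''<c_\alpha$, and apply Theorem 3(a) to the midpoint of the interval. For $L=1$ the constant rule is optimal, which gives the stated value.

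To show that $c_\alpha<z$, put $p_c(x)=P(|\sqrt{1-R^2}\,N_0+x|>c)$. The derivative $p_z'$ is odd and is positive on $(0,\infty)$, and $p_z''$ is bounded. For $|A|\le L$, use
$$g(x)=x-\frac\varepsilon L\sum_{a\in A}\tanh(x-a).$$
At $t\in A$ we have $g(t+N)-t=N-\varepsilon f(N)$, where $|f|\le1$ and $f-L^{-1}\tanh$ is nondecreasing. Pairing $N$ with $-N$ shows that
$$E\{p_z'(RN)f(N)\}\ge L^{-1}E\{p_z'(RN)\tanh N\}>0 .$$
Since $Ep_z(RN)=\alpha$, Taylor's theorem gives
$$Ep_z\{RN-R\varepsilon f(N)\}\le\alpha-\frac{R\varepsilon}{L}E\{p_z'(RN)\tanh N\}+O(\varepsilon^2),$$
uniformly in $A$ and $t$. The right side is below $\alpha$ for small $\varepsilon$. Because $p_c(x)$ is Lipschitz in $c$ uniformly in $x$, the strict inequality persists for some $c<z$. ∎

*Proof that $r_L<r_{L+1}$.* Take sets of at most $L$ points whose risks tend to $r_L$. Along a subsequence, their cardinality is constant and each consecutive gap converges in $[0,\infty]$. The sets then split into clusters with convergent shapes and diverging mutual distances.

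Select the cluster nearest to the observation, and use a nearly minimax rule for its limiting shape with values in the convex hull. A wrong selection requires $|N|$ to exceed a diverging threshold, and it causes an error of at most $2|N|+O(1)$. Its contribution to the risk vanishes. Hence some limiting shape $A$, with $|A|\le L$, has $r(A)=r_L$.

Let $Q$ be least favorable on $A$. Its Bayes rule is bounded and unique almost everywhere, so the risk of that rule exceeds $r_L$ at some distant point $t$. If $r(A\cup\{t\})=r_L$, a minimax rule for $A\cup\{t\}$ would be Bayes for $Q$, which is a contradiction. Thus $r_L<r_{L+1}$. The rule $g(x)=x$ gives $r_{L+1}\le1$, so $r_L<1$. ∎

## References

Armstrong, T. B., Kline, P. and Sun, L. (2023). Adapting to misspecification. arXiv:2305.14265.

Armstrong, T. B. and Kolesár, M. (2021). Sensitivity analysis using approximate moment condition models. *Quantitative Economics* 12, 77–108.

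Barletta, L. and Dytso, A. (2026). Fisher information and support complexity of Gaussian mixtures. arXiv:2610.21726.

Cai, T. T. and Jin, J. (2010). Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. *Annals of Statistics* 38, 100–145.

Charikar, M., Steinhardt, J. and Valiant, G. (2017). Learning from untrusted data. *Proceedings of the 49th ACM Symposium on Theory of Computing*.

Chen, C., Han, P. and He, F. (2022). Improving main analysis by borrowing information from auxiliary data. *Statistics in Medicine* 41, 567–579.

Chen, C., Wang, M. and Chen, S. (2023). An efficient data integration scheme for synthesizing information from multiple secondary datasets for the parameter inference of the main analysis. *Biometrics* 79.

Deng, D., Han, P., Chen, S., Wang, M. and Chen, C. (2025). A new integrative learning framework for integrating multiple secondary outcomes into primary outcome analysis: a case study on liver health. arXiv:2507.18865.

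Hájek, J. (1972). Local asymptotic minimax and admissibility in estimation. *Proceedings of the Sixth Berkeley Symposium* 1, 175–194.

*Honest confidence balls with auxiliary data* (2026). arXiv:2612.13856.

Jin, J. and Cai, T. T. (2007). Estimating the null and the proportion of nonnull effects in large-scale multiple comparisons. *Journal of the American Statistical Association* 102, 495–506.

Kang, H., Zhang, A., Cai, T. T. and Small, D. S. (2016). Instrumental variables estimation with some invalid instruments and its application to Mendelian randomization. *Journal of the American Statistical Association* 111, 132–144.

Kotekal, S. and Gao, C. (2023). Sparsity meets correlation in Gaussian sequence model. arXiv:2312.09356.

Kotekal, S. and Gao, C. (2024). Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

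Leeb, H. and Pötscher, B. M. (2008). Sparse estimators and the oracle property, or the return of Hodges' estimator. *Journal of Econometrics* 142, 201–211.

Leiner, J., Duan, B., Wasserman, L. and Ramdas, A. (2025). Data fission: splitting a single data point. *Journal of the American Statistical Association* 120.

Lin, Z., Bickel, P. J. and Ding, P. (2026). Introducing the b-value: combining unbiased and biased estimators from a sensitivity analysis perspective. arXiv:2602.16310.

Tian, X. and Taylor, J. (2018). Selective inference with a randomized response. *Annals of Statistics* 46, 679–710.

Wang, J., Zhao, Q., Hastie, T. and Owen, A. B. (2017). Confounder adjustment in multiple hypothesis testing. *Annals of Statistics* 45, 1863–1894.

Wang, X., Li, K., Yang, L. and Ma, W. (2026). Information borrowing for Cox regression with an auxiliary outcome. arXiv:2609.33069.

Wolf, J. M., Koopmeiners, J. S. and Vock, D. M. (2024). Commentary on Chen et al. (2022): the need for continued methodological research on leveraging information in secondary endpoints for more efficient RCTs. *Contemporary Clinical Trials* 145, 107664.

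Wolf, J. M., Koopmeiners, J. S. and Vock, D. M. (2026). Combining covariate adjustment with information from secondary endpoints to improve precision in randomized trials. arXiv:2608.27289.
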